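\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\LTLfMT}{\textsf{LTLf}\textsuperscript{\textsf{MT}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\wX}{\widetilde{\mathsf{X}}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Rel}{\mathbin{\mathsf{R}}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\wnx}{\widetilde{\bigcirc}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\body}{\operatorname{body}}
\newcommand{\snf}{\operatorname{snf}}
\newcommand{\Req}{\mathsf{Req}}
\newcommand{\unr}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{A Short Correctness Proof for the Tableau and the SMT Encoding\\
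of LTLf Modulo Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geatti, Gianola and Gigante introduced LTLf Modulo Theories (\LTLfMT) together
with a tree-shaped tableau and an SMT-based algorithm. They proved that a
formula is satisfiable if and only if its tableau has an accepted branch, and
that this happens if and only if the algorithm answers SAT. When the
first-order satisfiability tests involved are decidable, this gives a
semi-decision procedure. We give a short, self-contained proof of both
equivalences, for the same logic, tableau and encoding, over an arbitrary
many-sorted theory. Each tableau node is read as a set of words, and each SMT
query is compared directly with the semantics. The pre-models and the two-way
simulation between tableau and encoding used in the original proof are then
unnecessary. The argument also shows that, on satisfiable formulas, both
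methods first succeed at the length of a shortest model.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Properties of finite executions are often written in LTLf \citep{DV13}, the
finite-trace version of Linear Temporal Logic \citep{Pnueli77}. To describe
executions that carry data, \citet{GGG22} defined \emph{LTLf Modulo Theories}
(\LTLfMT). Its temporal operators are applied to first-order formulas over a
background theory. These formulas may contain quantifiers, and may compare the
current values of variables with the next ones.

Satisfiability for this logic is undecidable in general. However, it is
semi-decidable when the underlying first-order reasoning is decidable. The main
result of \citet[Theorems~3 and~4]{GGG22} is the correctness of two procedures
for this task: a one-pass tableau in the style of \citet{Reynolds16}, and the
SMT-based algorithm of the BLACK solver. Their proof, given in the extended
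version of the paper, consists of seven lemmas. Two of them relate the tableau
to the semantics. The other five relate the encoding to the tableau: they turn
branches into sequences of saturated sets of formulas, called \emph{prefix
pre-models}, turn these into models of the SMT queries, and turn such models
back into branches.

Here we prove both theorems, in the same generality, from three short lemmas.
The saving has three sources.
\begin{enumerate}
\item \emph{The encoding is never compared with the tableau.} One backward
  induction shows that the $k$-th acceptance query is satisfiable only if the
  formula has a model of length $k+1$. The converse is a direct check. This
  replaces the five lemmas above, and no pre-model is built.
\item \emph{Each tableau node denotes a set of words.} The root denotes the
  models of the formula, and the rules pass words from a node to its children.
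  Soundness is then an inclusion of sets, with no induction over the formulas
  met along a branch. Completeness follows from the same identities.
\item \emph{First-order reasoning is done once.} The original proof analyses
  the behavior of atoms at the end of a word four times (in its Lemmas~1, 2, 3
  and~6). We do so in a single equivalence, which serves both directions of
  both theorems.
\end{enumerate}

The techniques come from propositional temporal logic, and we do not claim them
as new. \citet{GPVW95} use the equivalence between a tableau node and the
disjunction of its children to justify their translation of LTL into automata.
Checking an unrolled formula directly against the semantics is customary in
bounded model checking \citep{BCCZ99,BHJLS06}. For LTLf, \citet{LRPZV19} treat
the \emph{tomorrow} subformulas of an unfolded formula as propositions, and
recover a model by backward induction. Our contribution is to show that these
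arguments, with one translation lemma, suffice for the whole result.

We know of no other proof of the two theorems besides the original one, whose
treatment of the encoding follows the work on propositional BLACK (see
\citealp{GGMV24}). \citet{GGGW23} take the correctness of the tableau as given,
and use pre-models to justify an additional pruning rule. \citet{FP24} and
\citet{GGG25} approach first-order temporal satisfiability by different
procedures, based on automata.

Section~\ref{sec:logic} recalls the logic. Sections~\ref{sec:tableau}
and~\ref{sec:encoding} recall the tableau and the encoding and state the two
theorems, and Section~\ref{sec:conclusions} gives some final remarks. The
Appendix contains the complete proofs, which rely on no cited result.

\section{LTLf Modulo Theories}
\label{sec:logic}

The logic below is that of \citet{GGG22}. As an example, over the integers,
$x=1\land((\nx x=x+x)\Until x>9)$ says that $x$ starts from $1$ and doubles at
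each step until it exceeds $9$.

\paragraph{Syntax}
Fix a many-sorted first-order signature $\Sigma$, a set $\mathcal V$ of state
variables, and a disjoint set $\mathcal W$ of variables for quantification.
Terms are built, respecting sorts, from variables, constants, function symbols,
and the expressions $\nx x$ (\emph{next}) and $\wnx x$ (\emph{weak next}) for
$x\in\mathcal V$. An atom $p(t_1,\dots,t_r)$ is \emph{strong} if $\nx$ occurs
in it, and \emph{weak} if $\wnx$ occurs in it and $\nx$ does not. We count
$\top$ and $\bot$ as atoms with their usual meaning. \emph{First-order
formulas} $\lambda$ and \emph{\LTLfMT{} formulas} $\phi$ are given by
\begin{align*}
\lambda &::= a \mid \neg a \mid \lambda\lor\lambda \mid \lambda\land\lambda
  \mid \exists y\,\lambda \mid \forall y\,\lambda,\\
\phi &::= \lambda \mid \phi\lor\phi \mid \phi\land\phi \mid \X\phi \mid \wX\phi
  \mid \phi\Until\phi \mid \phi\Rel\phi,
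\end{align*}
where $a$ is an atom and $y\in\mathcal W$. In the second line, $\lambda$ has no
free variable from $\mathcal W$. Subformulas are always taken with respect to
the second line, so we do not descend below quantifiers.

A \emph{request} is a formula $\tau$ of the form $\X\psi$ (a \emph{strong}
request) or $\wX\psi$ (a \emph{weak} request). In both cases we put
$\body(\tau)=\psi$.

\paragraph{Semantics}
A \emph{theory} $\T$ is any class of $\Sigma$-structures. A \emph{word}
$\sigma=(M,\mu_0,\dots,\mu_n)$, with $n\ge0$, consists of a structure $M\in\T$
and of valuations $\mu_i$ of $\mathcal V$ in $M$. Its length is $n+1$, and we
write $\last(\sigma)=n$.

At a position $i\le n$, a first-order formula is evaluated in $M$, reading
$x\in\mathcal V$ as $\mu_i(x)$, and both $\nx x$ and $\wnx x$ as
$\mu_{i+1}(x)$. The one exception is that, at $i=n$, strong atoms are false and
weak atoms are true. Negation, the other connectives and the quantifiers are
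classical. Requests obey the following clauses:
\begin{equation}\label{eq:requests}
\begin{aligned}
\sigma,i\models\tau &\iff \sigma,i+1\models\body(\tau) &&\text{for } i<n,\\
\sigma,n\models\tau &\iff \tau\text{ is weak}.
\end{aligned}
\end{equation}
The formula $\alpha\Until\beta$ holds at $i$ if, for some $j\in[i,n]$, $\beta$
holds at $j$ and $\alpha$ holds throughout $[i,j)$. The formula
$\alpha\Rel\beta$ holds at $i$ if $\beta$ holds throughout $[i,n]$, or if, for
some $j\in[i,n]$, $\alpha$ holds at $j$ and $\beta$ holds throughout $[i,j]$.
Separating position $i$ from the later ones gives the usual unfolding laws,
valid at every position, including the last:
\begin{equation}\label{eq:unfold}
\alpha\Until\beta\equiv\beta\lor\bigl(\alpha\land\X(\alpha\Until\beta)\bigr),
\qquad
\alpha\Rel\beta\equiv\beta\land\bigl(\alpha\lor\wX(\alpha\Rel\beta)\bigr).
\end{equation}
A set of formulas holds when all its members do. A word $\sigma$ is a
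\emph{model} of $\phi$ if $\sigma,0\models\phi$, and $\phi$ is
\emph{satisfiable} (modulo $\T$) if it has a model.

\paragraph{Stepped formulas}
Both procedures test ordinary first-order formulas, which we call
\emph{stepped}. These use a copy $x^i$ of each $x\in\mathcal V$ for each
$i\ge0$, and fresh propositional letters $\ell^i$ and $\tau^i$, for $i\ge0$ and
$\tau$ a request. The letter $\ell^i$ is meant to say that position $i$ has a
successor. An \emph{interpretation} $s$ consists of a structure in $\T$, values
for the variables $x^i$, and truth values for the letters. A stepped formula is
\emph{satisfiable} if some interpretation satisfies it. In \citet{GGG22} this
is called satisfiability modulo $\T\cup\mathrm{EUF}$.

For a first-order formula $\lambda$, the stepped formula $[\lambda]^i$ is
obtained in two passes. First, replace each strong atom $a$ by $\ell^i\land a$
and each weak atom $a$ by $\ell^i\to a$, also under negations. Then, for all
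$x\in\mathcal V$, replace $\nx x$ and $\wnx x$ by $x^{i+1}$, and the remaining
occurrences of $x$ by $x^i$. The original notation for $[\lambda]^i$ is
$(L_i(\lambda))^i$.

\section{The one-pass tree-shaped tableau}
\label{sec:tableau}

A \emph{tableau} for $\phi$ is a possibly infinite tree whose nodes $u$ carry
finite sets of formulas $\Gamma(u)$. The root carries $\{\phi\}$. If some
$\psi\in\Gamma(u)$ has a row in Table~\ref{tab:rules}, one such $\psi$ is
chosen arbitrarily and $u$ is \emph{expanded}: it gets a child labelled
$(\Gamma(u)\setminus\{\psi\})\cup\Delta$ for each alternative $\Delta$ in that
row. An expansion strictly decreases the total size of the members of the label
that are not requests. Hence no branch contains infinitely many consecutive
expansions.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$\psi$ & First alternative & Second alternative\\
\midrule
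$\alpha\lor\beta$   & $\{\alpha\}$       & $\{\beta\}$\\
$\alpha\land\beta$  & $\{\alpha,\beta\}$ & none\\
$\alpha\Until\beta$ & $\{\beta\}$        & $\{\alpha,\X(\alpha\Until\beta)\}$\\
$\alpha\Rel\beta$   & $\{\alpha,\beta\}$ & $\{\beta,\wX(\alpha\Rel\beta)\}$\\
\bottomrule
\end{tabular}
\caption{The expansion rules.}
\label{tab:rules}
\end{table}

A node $u$ that cannot be expanded is \emph{poised}. Its label consists of
requests and of a set $F(u)$ of first-order formulas. The \emph{time} of a node
is the number of its poised proper ancestors. For a node $u$ of time $i$, we
list these ancestors as $\pi_0,\dots,\pi_{i-1}$, from the root downwards. If
$u$ is itself poised, we put $\pi_i=u$ and
\[
\Omega(u)=\bigwedge_{j\le i}\ \bigwedge_{\lambda\in F(\pi_j)}[\lambda]^j
\ \land\ \bigwedge_{j<i}\ell^j .
\]
Exactly one of the following rules applies to a poised node $u$ of time $i$.
\begin{description}
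\item[\normalfont\textsc{Contradiction}] If $\Omega(u)$ is unsatisfiable, $u$
  is a \emph{rejected} leaf.
\item[\normalfont\textsc{Empty}] If $\Gamma(u)$ has no strong request and
  $\Omega(u)\land\neg\ell^i$ is satisfiable, $u$ is an \emph{accepted} leaf.
\item[\normalfont\textsc{Step}] Otherwise, $u$ gets one child, labelled by the
  bodies of the requests in $\Gamma(u)$.
\end{description}
A branch is accepted if it ends in an accepted leaf. This completes the system
of \citet{GGG22}. To analyse it, we attach a set of words to every node, poised
or not.

\begin{definition}[Words of a node]
For a node $u$ of time $i$, let $W(u)$ be the set of words $\sigma$ such that
\[
\last(\sigma)\ge i,\qquad
\sigma,j\models F(\pi_j)\ \text{ for all } j<i,\qquad
\sigma,i\models\Gamma(u).
\]
\end{definition}

The words of the root are the models of $\phi$. Intuitively, an expansion
distributes the words of a node among its children, \textsc{Empty} detects a
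word that ends at the current time, and \textsc{Step} passes on the longer
ones. \textsc{Contradiction} only discards nodes that have no words. These
observations, made precise in Lemma~\ref{lem:rules}, give the first theorem.

\begin{restatable}[Soundness and completeness]{theorem}{tableauthm}
\label{thm:tableau}
Let $\T$ be a theory and $\phi$ an \LTLfMT{} formula. Any tableau for $\phi$
has an accepted branch if and only if $\phi$ is satisfiable modulo $\T$. In
that case, the least number of poised nodes on an accepted branch is the length
of a shortest model of $\phi$.
\end{restatable}

\section{The SMT encoding}
\label{sec:encoding}

The encoding applies the laws \eqref{eq:unfold} inside a formula, without
branching.

\begin{definition}[Stepped normal form]
Put $\snf(\psi)=\psi$ if $\psi$ is a first-order formula or a request, let
$\snf$ commute with $\land$ and $\lor$, and put
\begin{align*}
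\snf(\alpha\Until\beta)&=
  \snf(\beta)\lor\bigl(\snf(\alpha)\land\X(\alpha\Until\beta)\bigr),\\
\snf(\alpha\Rel\beta)&=
  \snf(\beta)\land\bigl(\snf(\alpha)\lor\wX(\alpha\Rel\beta)\bigr).
\end{align*}
\end{definition}

By \eqref{eq:unfold}, $\snf(\psi)$ is equivalent to $\psi$. It is built with
$\land$ and $\lor$ alone from first-order formulas and requests, which we call
its \emph{components}. Let $[\psi]^i$ be the stepped formula obtained from
$\snf(\psi)$ by replacing each first-order component $\lambda$ with
$[\lambda]^i$, and each request component $\tau$ with the letter $\tau^i$. The
original notation for $[\psi]^i$ is $\snf_i(\psi)^i_G$.

Let $\Req$ consist of the requests that are subformulas of $\phi$, together
with $\X(\alpha\Until\beta)$ for each subformula $\alpha\Until\beta$ and
$\wX(\alpha\Rel\beta)$ for each subformula $\alpha\Rel\beta$. The body of a
member of $\Req$ is a subformula of $\phi$. Conversely, if $\psi$ is a
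subformula of $\phi$, the request components of $\snf(\psi)$ lie in $\Req$. The
two queries of \citet{GGG22}, the \emph{$k$-unraveling} and the acceptance
query, are
\begin{align*}
\unr{\phi}_k &= [\phi]^0\land\bigwedge_{i<k}\Bigl(\ell^i\land
  \bigwedge_{\tau\in\Req}
  \bigl(\tau^i\leftrightarrow[\body(\tau)]^{i+1}\bigr)\Bigr),\\
|\phi|_k &= \unr{\phi}_k\land\neg\ell^k\land
  \bigwedge_{\tau\in\Req\text{ strong}}\neg\tau^k .
\end{align*}
Algorithm~\ref{alg:black} tests them for increasing values of $k$.

\begin{algorithm}[ht]
\caption{The satisfiability procedure of BLACK, on input $\phi$}
\label{alg:black}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
  \State \textbf{if} $\unr{\phi}_k$ is unsatisfiable \textbf{then return} UNSAT
  \State \textbf{if} $|\phi|_k$ is satisfiable \textbf{then return} SAT
\EndFor
\end{algorithmic}
\end{algorithm}

Although the queries were designed after the tableau, they do not match its
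branches exactly. An interpretation gives a truth value to every request, while
a label lists only those to which the branch is committed. Moreover, a branch
stops as soon as it can be accepted: the tableau for $\top$ has a single node,
while $|\top|_k$ is satisfiable for every $k$. The match with the semantics is
exact, since $|\phi|_k$ is satisfiable precisely when $\phi$ has a model of
length $k+1$ (Lemma~\ref{lem:encoding}). We obtain the second theorem from this
fact.

\begin{restatable}{theorem}{encodingthm}
\label{thm:encoding}
Let $\T$ be a theory and $\phi$ an \LTLfMT{} formula, and suppose that every
satisfiability test in Algorithm~\ref{alg:black} is answered correctly. Then
the algorithm answers SAT if and only if $\phi$ is satisfiable modulo $\T$, and
hence if and only if any given tableau for $\phi$ has an accepted branch. In
that case, it answers when $k+1$ is the length of a shortest model of $\phi$.
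\end{restatable}

In particular, the answer UNSAT is never given for a satisfiable formula.
Suppose now that satisfiability of the stepped formulas being tested is
decidable, as it is when $\T\cup\mathrm{EUF}$ is decidable. Then
Algorithm~\ref{alg:black} is a semi-decision procedure for \LTLfMT{}
satisfiability. So is the breadth-first construction of a tableau, because each
node has at most two children and accepted branches are finite.

\section{Conclusions}
\label{sec:conclusions}

We have proved the tableau and the SMT encoding for \LTLfMT{} correct by
comparing each of them with the semantics. The two arguments are independent,
apart from sharing Lemma~\ref{lem:translation}, which is the only step that
looks inside a first-order formula. In particular, a reader who only needs to
know that BLACK's algorithm recognizes the satisfiable formulas can skip the
tableau. As in the original theorems, we have considered future operators only,
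and no pruning rule. It would be natural to ask whether the sets $W(u)$ can
also replace the pre-models in the analysis of pruning by \citet{GGGW23}.

\begin{thebibliography}{99}

\bibitem[Biere et~al.(1999)]{BCCZ99}
A.~Biere, A.~Cimatti, E.~M. Clarke, and Y.~Zhu.
Symbolic model checking without BDDs.
In \emph{Proc.\ TACAS}, 1999.

\bibitem[Biere et~al.(2006)]{BHJLS06}
A.~Biere, K.~Heljanko, T.~Junttila, T.~Latvala, and V.~Schuppan.
Linear encodings of bounded LTL model checking.
\emph{Logical Methods in Computer Science}, 2(5), 2006.

\bibitem[De~Giacomo and Vardi(2013)]{DV13}
G.~De~Giacomo and M.~Y. Vardi.
Linear temporal logic and linear dynamic logic on finite traces.
In \emph{Proc.\ IJCAI}, 2013.

\bibitem[Faella and Parlato(2024)]{FP24}
M.~Faella and G.~Parlato.
A unified automata-theoretic approach to LTLf modulo theories.
In \emph{Proc.\ ECAI}, 2024.

\bibitem[Geatti et~al.(2022)]{GGG22}
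L.~Geatti, A.~Gianola, and N.~Gigante.
Linear temporal logic modulo theories over finite traces.
In \emph{Proc.\ IJCAI}, pages 2641--2647, 2022.
Extended version: arXiv:2204.13693.

\bibitem[Geatti et~al.(2023)]{GGGW23}
L.~Geatti, A.~Gianola, N.~Gigante, and S.~Winkler.
Decidable fragments of LTLf modulo theories.
In \emph{Proc.\ ECAI}, 2023. Extended version: arXiv:2307.16840.

\bibitem[Geatti et~al.(2024)]{GGMV24}
L.~Geatti, N.~Gigante, A.~Montanari, and G.~Venturato.
SAT meets tableaux for linear temporal logic satisfiability.
\emph{Journal of Automated Reasoning}, 68:6, 2024.

\bibitem[Geatti et~al.(2025)]{GGG25}
L.~Geatti, A.~Gianola, and N.~Gigante.
First-order automata.
In \emph{Proc.\ AAAI}, 2025. Extended version: arXiv:2405.20057.

\bibitem[Gerth et~al.(1995)]{GPVW95}
R.~Gerth, D.~Peled, M.~Y. Vardi, and P.~Wolper.
Simple on-the-fly automatic verification of linear temporal logic.
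In \emph{Proc.\ PSTV}, 1995.

\bibitem[Li et~al.(2019)]{LRPZV19}
J.~Li, K.~Y. Rozier, G.~Pu, Y.~Zhang, and M.~Y. Vardi.
SAT-based explicit LTLf satisfiability checking.
In \emph{Proc.\ AAAI}, 2019. arXiv:1811.03176.

\bibitem[Pnueli(1977)]{Pnueli77}
A.~Pnueli.
The temporal logic of programs.
In \emph{Proc.\ FOCS}, 1977.

\bibitem[Reynolds(2016)]{Reynolds16}
M.~Reynolds.
A new rule for LTL tableaux.
In \emph{Proc.\ GandALF}, 2016.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection*{Words and interpretations}

An interpretation $s$ \emph{represents} the word $\sigma=(M,\mu_0,\dots,\mu_n)$
if its structure is $M$, it gives $x^i$ the value $\mu_i(x)$ for all
$x\in\mathcal V$ and $i\le n$, and it satisfies
\[
E_n=\ell^0\land\dots\land\ell^{n-1}\land\neg\ell^n .
\]
Every word is represented by some interpretation, in which the letters $\tau^i$
can be set freely. Conversely, every interpretation satisfying $E_n$ represents
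a word with last position $n$: read $\mu_i(x)$ off the value of $x^i$.

\begin{lemma}[Translation]
\label{lem:translation}
If $s$ represents $\sigma$ and $i\le\last(\sigma)$, then
$s\models[\lambda]^i$ if and only if $\sigma,i\models\lambda$, for every
first-order formula $\lambda$ and under any common valuation of $\mathcal W$.
\end{lemma}

\begin{proof}
The translation changes only atoms, and both sides evaluate connectives and
quantifiers classically in the same structure. So it suffices to consider an
atom. If it is strong or weak and $i=\last(\sigma)$, then $\ell^i$ is false.
The translation is therefore false for a strong atom and true for a weak one,
as the semantics prescribes. In all other cases the guard $\ell^i$ is true or
absent, and only variables $x^j$ with $j\le\last(\sigma)$ occur. The two sides
then apply the same predicate to the same values.
\end{proof}

\subsection*{Tableau}

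\begin{lemma}[Meaning of the rules]
\label{lem:rules}
Let $u$ be a tableau node of time $i$.
\begin{enumerate}
\item[(a)] If $u$ is expanded, $W(u)$ is the union of the sets $W(v)$ over its
  children $v$.
\item[(b)] If \textsc{Step} gives $u$ the child $v$, then
  $W(v)=\{\sigma\in W(u)\mid\last(\sigma)>i\}$.
\item[(c)] If $u$ is rejected, $W(u)$ is empty.
\item[(d)] If $u$ is poised, it is accepted if and only if some
  $\sigma\in W(u)$ has $\last(\sigma)=i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The children have the same poised proper ancestors as $u$. By
\eqref{eq:unfold}, the expanded formula holds at position $i$ of a word exactly
when one of its alternatives does.

(b) The node $v$ has time $i+1$, and $u$ is its last poised proper ancestor. If
$\last(\sigma)>i$, then by \eqref{eq:requests}, $\sigma,i\models\Gamma(u)$
exactly when $\sigma,i\models F(u)$ and $\sigma,i+1\models\Gamma(v)$.

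For the other two items, let $u$ be poised. Whenever $s$ represents a word
$\sigma$ with $\last(\sigma)\ge i$, it satisfies $\ell^j$ for all $j<i$, so
Lemma~\ref{lem:translation} gives
\begin{equation}\label{eq:omega}
\sigma\in W(u)\iff s\models\Omega(u)\text{ and }
\sigma,i\models\tau\text{ for all requests }\tau\in\Gamma(u).
\end{equation}

(c) By \eqref{eq:omega}, an interpretation representing a word of $W(u)$ would
satisfy $\Omega(u)$.

(d) The formula $\Omega(u)\land\neg\ell^i$ is equivalent to
$\Omega(u)\land E_i$. So it is satisfiable exactly when $\Omega(u)$ holds in an
interpretation representing a word with last position $i$. By
\eqref{eq:requests}, such a word satisfies the requests of $\Gamma(u)$ at $i$
exactly when none of them is strong. Now apply \eqref{eq:omega}.
\end{proof}

\tableauthm*

\begin{proof}
Let $u$ be an accepted leaf of time $i$. By (d), $W(u)$ contains a word of
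length $i+1$. By (a) and (b), the words of a child are words of its parent. So
this word belongs to the root, that is, it is a model of $\phi$.

Conversely, let $\sigma$ be a model of $\phi$. Starting from the root, move to
a child $v$ with $\sigma\in W(v)$ for as long as there is one. The nodes
visited have time at most $\last(\sigma)$, and every run of consecutive
expansions is finite. So the descent stops, at a node $u$ of some time
$i\le\last(\sigma)$. By (a), $u$ is poised, and by (c) it is not rejected. If
it were not accepted, (d) would give $\last(\sigma)>i$, and by (b) the descent
could continue. Hence $u$ is accepted.

A branch ending in a leaf of time $i$ has $i+1$ poised nodes. We have thus
shown that an accepted branch with $m$ poised nodes yields a model of length
$m$, and that a model of length $m$ yields an accepted branch with at most $m$
poised nodes. The last claim follows.
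\end{proof}

\subsection*{Encoding}

\begin{lemma}[Meaning of the acceptance query]
\label{lem:encoding}
For every $k\ge0$, $|\phi|_k$ is satisfiable if and only if $\phi$ has a model
of length $k+1$.
\end{lemma}

\begin{proof}
Below, $\tau$ ranges over $\Req$ and $\psi$ over the subformulas of $\phi$.
Suppose that $s$ represents a word $\sigma$ with $\last(\sigma)=k$, and let
$i\le k$. The formulas $[\psi]^i$ and $\snf(\psi)\equiv\psi$ are built from
corresponding components by the same monotone connectives $\land$ and $\lor$.
By Lemma~\ref{lem:translation}, corresponding first-order components have the
same truth value. Therefore:
\begin{equation}\label{eq:transfer}
\text{if }\ (s\models\tau^i\Rightarrow\sigma,i\models\tau)\text{ for all }\tau,
\quad\text{then }\
(s\models[\psi]^i\Rightarrow\sigma,i\models\psi)\text{ for all }\psi,
\end{equation}
and the same holds with $\Leftrightarrow$ in place of both arrows.

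Let $\sigma$ be a model of $\phi$ with $\last(\sigma)=k$. Represent it by an
interpretation $s$ in which, for $i\le k$, the letter $\tau^i$ is true exactly
when $\sigma,i\models\tau$. By the $\Leftrightarrow$ form of
\eqref{eq:transfer}, $s\models[\psi]^i$ exactly when $\sigma,i\models\psi$. So
$s$ satisfies $[\phi]^0$. It also satisfies $E_k$, and the remaining conjuncts
of $|\phi|_k$ hold by \eqref{eq:requests}.

Conversely, let $s\models|\phi|_k$. Then $s\models E_k$, so $s$ represents a
word $\sigma$ with $\last(\sigma)=k$. We prove the premise of
\eqref{eq:transfer} for $i=k,k-1,\dots,0$. If $s\models\tau^k$, then $\tau$ is
weak by the definition of $|\phi|_k$, so $\sigma,k\models\tau$. For $i<k$,
\[
s\models\tau^i
\ \Longrightarrow\ s\models[\body(\tau)]^{i+1}
\ \Longrightarrow\ \sigma,i+1\models\body(\tau)
\ \Longrightarrow\ \sigma,i\models\tau,
\]
using in turn $\unr{\phi}_k$, the induction hypothesis with \eqref{eq:transfer}
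at $i+1$, and \eqref{eq:requests}. Finally, since $s\models[\phi]^0$,
\eqref{eq:transfer} at $i=0$ gives $\sigma,0\models\phi$.
\end{proof}

\encodingthm*

\begin{proof}
If the algorithm answers SAT, some $|\phi|_k$ is satisfiable, so $\phi$ has a
model by Lemma~\ref{lem:encoding}. Conversely, let $n+1$ be the length of a
shortest model of $\phi$. By the same lemma, $n$ is the least $k$ for which
$|\phi|_k$ is satisfiable. Since $|\phi|_n$ implies $\unr{\phi}_k$ for every
$k\le n$, none of the iterations $0,\dots,n$ returns UNSAT. The algorithm
therefore answers SAT at $k=n$. The equivalence with the existence of an
accepted branch follows from Theorem~\ref{thm:tableau}.
\end{proof}

\end{document}
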